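\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Maximum Principles for Two Classes of Noise-Free Active Learning Problems with Mat\'ern Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reichel and Hirche plan trajectories that minimize the posterior variance of a Gaussian process observed exactly along a curve. Their maximum principle, however, concerns a Tikhonov surrogate with a fixed regularization parameter. We treat the unregularized problem for Mat\'ern kernels of smoothness $\nu>1$ in dimension $n\ge2$. Under a spanning condition on the admissible velocities, its infimum equals the minimum of a relaxed problem in which the process is observed on an infinitesimal neighborhood of the curve. Exact optimizers and limits of regularized optimizers solve this relaxed problem. We prove a maximum principle for its minimizers in two cases. In the first, the convexified system can move in every direction along the minimizer, whose shape is arbitrary. In the second, $\nu$ is not a half-integer and the minimizer is bi-Lipschitz apart from finitely many non-tangential self-intersections. For the radial basis function kernel the unregularized problem degenerates: a generic control that reaches a point with spanning velocities already gives zero variance.
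\end{abstract}

\section{Introduction}
An active learner chooses the input of an unknown system so that the resulting data reveal as much as possible about its dynamics. If the unknown part of the vector field, the flow, is modeled by a Gaussian process (GP), the posterior variance measures what remains to be learned.

Many planners steer toward points of high variance~\cite{BST} or high information content~\cite{Cap} and condition on finitely many samples. Reichel and Hirche~\cite{RH} condition on exact observations along the whole trajectory and minimize the integrated posterior variance. Their maximum principle~\cite[Thm.~IV.3]{RH} applies to a Tikhonov surrogate with a fixed parameter $\alpha>0$. Its adjoint equation contains the needle variation, and the solvability of that equation is a hypothesis. Optimality conditions for moving sensors have a longer history~\cite{Raf,Kha,Uci}, and recent work optimizes sensor paths in Bayesian inverse problems~\cite{Are,Neu}. There the measurements are noisy or disturbed, and the noise plays the role of $\alpha$. We know of no maximum principle for the noise-free problem posed in~\cite{RH}.

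Two obstacles arise at $\alpha=0$. The objective is discontinuous, because arbitrarily small oscillations of a trajectory reveal derivatives of the flow. Moreover, a variation of the control deforms the trajectory only in a Lipschitz manner, and such deformations do not preserve the function space of the kernel.

Our treatment builds on ideas from other fields. Pitt and Robeva~\cite{PR} compare conditioning a planar Mat\'ern field on a set with conditioning on its germ, by means of spectral synthesis~\cite{AH}. Oscillating boundaries are known to create additional boundary conditions in the limit~\cite{CFS}. For second-order Dirichlet problems, connectedness gives continuity in the plane~\cite{Sve}, and optimization over connected sets of bounded length is studied in~\cite{BS}. Differentiating by a change of variables is the standard method of shape calculus~\cite{HP}.

Our main contribution is a maximum principle at $\alpha=0$ for Mat\'ern kernels with $\nu>1$ (Theorem~\ref{thm:pmp}). It holds for the minimizers of a relaxed problem, provided that either (A) zero is an interior point of the convexified velocity set along the minimizer, or (B) $\nu$ is not a half-integer and the minimizer is bi-Lipschitz up to finitely many non-tangential self-intersections. Relaxed minimizers always exist. Under a spanning condition they include all exact optimizers and all limits of regularized ones (Theorem~\ref{thm:relax}). We also give an explicit adjoint equation for $\alpha>0$ and arbitrary $C^2$ kernels. Finally, for the radial basis function (RBF) kernel used in the experiments of~\cite{RH}, we show that the problem degenerates at $\alpha=0$ once a point with spanning velocities is reachable.

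\section{Problem Statement}
As in~\cite{RH}, the true system is $\dot x=f(x,u)+\mathsf r(x)$. The components of the flow $\mathsf r$ are independent GPs with means $\mu_j$ and kernels $k_j\in C^2(\R^n\times\R^n)$. Throughout, $n\geq2$, and controls are measurable with values in a compact Euclidean set $\cU$. Trajectories are planned with
\begin{equation}\label{eq:dyn}
\dot x=F(t,x,u),\quad x(0)=x_0,\quad t\in[0,T].
\end{equation}
The fixed end time problem of~\cite{RH} has $F=f+\mu$. By~\cite[Thm.~III.5]{RH}, the problem with maximal deviation $M$ has the same form, with $T=M$ and
\[
F=\frac{f+\mu}{L_kt+\beta_k\big(\sum_jk_j(x,x)\big)^{1/2}}.
\]
We assume that $F$, $F_t$ and $F_x$ are bounded and continuous on $\R\times\R^n\times\cU$. If the reachable set is bounded, a cutoff achieves boundedness without changing the trajectories. The trace of $x$ is $\Gamma=x([0,T])$.

Let $\rho$ be a finite nonnegative measure with compact support. This covers both an integral over a bounded region and a quadrature rule. Let $\cH_j$ be the reproducing kernel Hilbert space of $k_j$. We omit the index $j$ from spaces, norms and functions. For a closed subspace $\cN\subset\cH$, put
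\begin{equation}\label{eq:v}
v(\cN;y)=\max_{h\in\cN}\big(2h(y)-\|h\|^2\big)=\|P_{\cN}k(\cdot,y)\|^2 .
\end{equation}
Let $\cN_0(K)$ consist of the functions in $\cH$ that vanish on $K$. Then $v(\cN_0(K);y)$ is the posterior variance at $y$ after exact observation on $K$. The noise-free problem is
\begin{equation}\label{eq:P}
\inf_u J_0(\Gamma),\quad J_0(K)=\sum_j\int v(\cN_0(K);y)\,d\rho(y).
\end{equation}
We also write $J_0(x)$ for $J_0(\Gamma)$. The surrogate of~\cite{RH} is $J_\alpha(x)=\sum_j\int v_\alpha(y)\,d\rho(y)$, where
\begin{equation}\label{eq:va}
v_\alpha(y)=\max_{h\in\cH}\Big(2h(y)-\|h\|^2-\frac1\alpha\int_0^Th(x(t))^2dt\Big).
\end{equation}
Indeed, with $G^*h=h\circ x$, both~\eqref{eq:va} and the Tikhonov value~\cite[(7)]{RH} equal $\langle k(\cdot,y),(I+\alpha^{-1}GG^*)^{-1}k(\cdot,y)\rangle$. We denote the maximizer in~\eqref{eq:va} by $e^\alpha_y$, and that in~\eqref{eq:v} for $\cN_0(\Gamma)$ by $e^0_y$. These are the posterior covariances with the point $y$.

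We call $k$ a \emph{Mat\'ern kernel} of smoothness $\nu$ if $\cH=H^s(\R^n)$ with $s=\nu+n/2$ and
\begin{equation}\label{eq:norm}
\|h\|^2=c\int(\kappa^2+|\xi|^2)^s|\hat h(\xi)|^2d\xi+\sum_{z\in Z}c_zh(z)^2,
\end{equation}
where $c,\kappa,c_z>0$. The finite, possibly empty set $Z$ accounts for earlier measurements with noise variances $1/c_z$. All parameters may depend on $j$. The requirement $k\in C^2$ amounts to $\nu>1$.

A point $(t,x)$ is \emph{spanning} if the linear span of $F(t,x,\cU)$ is $\R^n$. This is an open condition. The drift counts toward the span, so one input can suffice in the plane.

\section{Transformation of the Problem}
This section replaces~\eqref{eq:P} by a problem that has a solution and, under a spanning condition, the same value. All proofs are collected in the appendix.

\subsection{Objective}
We first explain the restriction to kernels of finite smoothness. Clustered observations are known to drive the RBF posterior variance to zero at distant points~\cite{Yar}. For trajectories this behavior is generic.

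\begin{proposition}\label{prop:rbf}
Let all $k_j$ be RBF kernels, and let $\mathcal O$ be the set of controls whose trajectory passes through a spanning point. Then $\mathcal O$ is open in $L^1([0,T];\cU)$, and $J_0=0$ on a dense $G_\delta$ subset of $\mathcal O$.
\end{proposition}

Thus, for RBF kernels, a necessary condition for~\eqref{eq:P} that is closed under $L^1$ limits cannot exclude any control in $\mathcal O$.

For Mat\'ern kernels, oscillations reveal only local information. Let $\cN_*(K)$ be the closure of the set of functions in $\cH$ that vanish on some neighborhood of $K$. The \emph{germ objective} is
\[
J_*(K)=\sum_j\int v(\cN_*(K);y)\,d\rho(y).
\]
We write $J_*(x)=J_*(\Gamma)$ and $e_y^*=P_{\cN_*(\Gamma)}k(\cdot,y)$. Clearly $J_*\le J_0\le J_\alpha$, and $J_*$ does not increase when the set grows.

\subsection{Dynamics}
A \emph{relaxed control} is a measurable family $\pi_t$ of probability measures on $\cU$. Its trajectory solves $\dot x=\int F(t,x,\omega)\,d\pi_t(\omega)$ with $x(0)=x_0$. An ordinary control corresponds to $\pi_t=[u(t)]$, where $[\omega]$ is the point mass at $\omega$. The relaxed trajectories are the solutions of $\dot x\in\conv F(t,x,\cU)$ starting at $x_0$. They form a compact subset of $C([0,T];\R^n)$ in which the ordinary trajectories are dense~\cite{War}. Our spanning condition reads as follows.
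\begin{itemize}
\item[(S)] Some trajectory is nonconstant. Along every relaxed trajectory, $(t,x(t))$ is spanning for a.e.\ $t$ with $\dot x(t)\neq0$.
\end{itemize}

\begin{theorem}\label{thm:relax}
Let all $k_j$ be Mat\'ern kernels with $\nu_j>1$. Then $J_*$ attains its minimum over the relaxed trajectories. Under (S), the following statements hold, with infima taken over ordinary controls.
\begin{enumerate}
\item[(i)] Every nonconstant relaxed trajectory $x$ is a uniform limit of ordinary ones $x_i$ with $J_0(x_i)\to J_*(x)$.
\item[(ii)] $\min J_*=\inf J_0=\lim_{\alpha\downarrow0}\inf J_\alpha$.
\item[(iii)] If $\alpha_i\ge0$ and trajectories $x_i$ satisfy $J_{\alpha_i}(x_i)\to\inf J_0$, then every uniform cluster point of $(x_i)$ minimizes $J_*$.
\item[(iv)] If $x$ solves~\eqref{eq:P}, then $e_y^0=e_y^*$ for all $j$ and all $y\in\supp\rho$. In particular, $\nabla e_y^0=0$ on $\Gamma$.
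\end{enumerate}
\end{theorem}

By (iii), a necessary condition for minimizers of $J_*$ applies to every solution of~\eqref{eq:P}. If~\eqref{eq:P} has no solution, it still applies to the limits of minimizing sequences and of regularized optimizers.

\section{Gradients \& Pontryagin's Maximum Principle}
We begin with $\alpha>0$, then differentiate $J_*$, and finally state the main theorem. For a relaxed control $\pi$ with trajectory $x$, put
\[
A(t)=\int F_x(t,x(t),\omega)\,d\pi_t(\omega).
\]
An adjoint $q$ satisfies the \emph{maximum condition} if
\begin{equation}\label{eq:max}
q(t)\cdot\dot x(t)=\max_{\omega\in\cU}q(t)\cdot F(t,x(t),\omega)\quad\text{for a.e. }t.
\end{equation}

\begin{theorem}\label{thm:alpha}
Let $\alpha>0$, let the kernels $k_j\in C^2$ be arbitrary, and put $\psi_{\alpha,x}(z)=\sum_j\int e^\alpha_y(z)^2d\rho(y)$. Then $J_\alpha$ is Fr\'echet differentiable on $C([0,T];\R^n)$, with
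\begin{equation}\label{eq:grad}
DJ_\alpha(x)w=-\frac1\alpha\int_0^T\nabla\psi_{\alpha,x}(x(t))\cdot w(t)\,dt.
\end{equation}
If $x$ minimizes $J_\alpha$ among the ordinary or the relaxed trajectories, then~\eqref{eq:max} holds for the solution of
\begin{equation}\label{eq:adja}
-\dot q=A^{\top}q+\alpha^{-1}\nabla\psi_{\alpha,x}(x(t)),\quad q(T)=0.
\end{equation}
\end{theorem}

This replaces the implicit adjoint equation of~\cite{RH} by a linear differential equation. Formula~\eqref{eq:grad} is an instance of the usual derivative of a posterior covariance, cf.~\cite{Uci,Neu}.

The factor $1/\alpha$ prevents us from setting $\alpha=0$ in~\eqref{eq:adja}. We therefore test the forcing term against vector fields. For Mat\'ern kernels and $V\in C_c^\infty(\R^n;\R^n)$, let
\[
Q'_V(h)=\frac{d}{d\eps}\Big|_{\eps=0}\|h\circ(I+\eps V)^{-1}\|^2 .
\]
This is a bounded quadratic form on $\cH$ (Lemma~\ref{lem:def}), equal to $-2\langle h,V\cdot\nabla h\rangle$ for $h\in C_c^\infty$. Define
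\begin{equation}\label{eq:Lam}
\Lambda(V)=\sum_j\int\big(2V(y)\cdot\nabla e_y^*(y)+Q'_V(e_y^*)\big)d\rho(y).
\end{equation}

We call a trajectory \emph{regular} if only finitely many pairs $t<t'$ satisfy $x(t)=x(t')$, and $|x(t)-x(t')|\ge c\,\mathsf d(t,t')$ for some $c>0$ and all $t,t'$. Here $\mathsf d$ is the path distance in the graph obtained from $[0,T]$ by gluing these pairs. For injective $x$, this means bi-Lipschitz. A piecewise $C^1$ trajectory with nonzero one-sided velocities and finitely many self-intersections is regular if its half-tangents at each point have distinct directions.

\begin{theorem}\label{thm:der}
Let all $k_j$ be Mat\'ern kernels with $\nu_j>1$, let $x$ be a relaxed trajectory, and let $V\in C_c^\infty(\R^n;\R^n)$.
\begin{enumerate}
\item[(i)] $J_*(x+\eps V\circ x)=J_*(x)-\eps\Lambda(V)+o(\eps)$.
\item[(ii)] If $x_i\to x$ uniformly, $\alpha_i>0$ and $J_{\alpha_i}(x_i)\to J_*(x)$, then
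\[
\Lambda(V)=\lim_i\frac1{\alpha_i}\int_0^T(V\cdot\nabla\psi_{\alpha_i,x_i})(x_i(t))\,dt.
\]
\item[(iii)] If $x$ is regular and no $\nu_j$ lies in $\mathbb N+\frac12$, there is $p\in L^1([0,T];\R^n)$ with
\[
J_*(x+w)=J_*(x)-\int_0^Tp\cdot\dot w\,dt+o(\|\dot w\|_\infty)
\]
for all Lipschitz $w$ such that $w(0)=0$ and $w(t)=w(t')$ whenever $x(t)=x(t')$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Noise-Free Maximum Principle]\label{thm:pmp}
Let all $k_j$ be Mat\'ern kernels with $\nu_j>1$, and let $(x,\pi)$ minimize $J_*$. Under (S), $x$ may in particular be any solution of~\eqref{eq:P} or any cluster point as in Theorem~\ref{thm:relax}(iii). Assume one of the following.
\begin{itemize}
\item[(A)] For some $\varrho>0$ and all $t\in[0,T]$, the set $\conv F(t,x(t),\cU)$ contains the closed ball of radius $\varrho$ about $0$.
\item[(B)] The trajectory $x$ is regular, and no $\nu_j$ lies in $\mathbb N+\frac12$.
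\end{itemize}
Then there are $\lambda_0\in\{0,1\}$ and $q\in L^1([0,T];\R^n)$, not both zero, such that the maximum condition~\eqref{eq:max} holds and
\begin{equation}\label{eq:adj}
\int_0^Tq\cdot\big(DV(x)\dot x-AV(x)\big)dt=\lambda_0\Lambda(V)
\end{equation}
for all $V\in C_c^\infty(\R^n;\R^n)$ with $V(x_0)=0$.

In case (A), $q$ is bounded, and $q\cdot\dot x$ agrees a.e.\ with a Lipschitz function that is either positive on $[0,T]$ or identically zero. If also $T\|F\|_\infty\|F_x\|_\infty<\varrho$, then $\lambda_0=1$.

In case (B), if $x$ is injective, then $\lambda_0=1$ and $q$ is the unique integrable solution of~\eqref{eq:adj}.
\end{theorem}

For $\lambda_0=1$, equation~\eqref{eq:adj} is the weak form of~\eqref{eq:adja} with the forcing replaced by its limit from Theorem~\ref{thm:der}(ii). The pointwise terminal condition $q(T)=0$ is lost. In case (A), for instance, a nonzero adjoint is bounded away from zero.

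\section{Examples}
We check the hypotheses for three systems. The kernels are Mat\'ern with $\nu_j>1$. In the first two examples, $\mu$ is $C^1$ with bounded derivative, and nothing has to be known about the minimizer in advance.

\subsection{Full Actuation}
Let $\dot x=u+\mu(x)$ with $|u|\le R$ and $\sup|\mu|<R$. Then (S) holds, and (A) holds along every trajectory. Theorem~\ref{thm:pmp} applies for all $\nu_j>1$, including $3/2$ and $5/2$, however the minimizer crosses or retraces itself. Either $q=0$, or the minimizing relaxed control is the ordinary control $u=Rq/|q|$.

\subsection{Drift}
Let $\dot x_1=1+\mu_1(x)$ and $\dot x_2=u+\mu_2(x)$, with $|u|\le1$ and $\sup|\mu_1|<1$. Every point is spanning, and every relaxed trajectory is bi-Lipschitz because $\dot x_1$ has a positive lower bound. If no $\nu_j$ is a half-integer, Theorem~\ref{thm:pmp} holds with $\lambda_0=1$ and gives $u=\operatorname{sign}q_2$ a.e.\ on $\{q_2\ne0\}$.

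\subsection{Spring-Mass-Damper System}
Take the system of~\cite{RH} with exact mean, that is, $F=(x_2,u-2x_1-0.01x_2)$ and $|u|\le5$. Only the points with $x_2=0$ fail to be spanning. Along any relaxed trajectory, $\dot x=0$ at almost every time with $x_2=0$. Hence (S) holds and Theorem~\ref{thm:relax} applies. Theorem~\ref{thm:pmp} applies to regular minimizers if no $\nu_j$ is a half-integer.

\subsection{Flat Trajectories}
Let $Z=\emptyset$ and let $\Gamma$ lie in a hyperplane. The function $k(\cdot,y)-e_y^0$ belongs to the closed span of the $k(\cdot,z)$ with $z\in\Gamma$, so it is symmetric about the hyperplane. Thus $e_y^0$ and $k(\cdot,y)$ have the same normal derivative on $\Gamma$, which is nonzero for $y$ off the hyperplane. By Theorem~\ref{thm:relax}(iv), under (S) such a trajectory cannot solve~\eqref{eq:P} unless $\supp\rho$ lies in the same hyperplane.

\section{Conclusion}
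For Mat\'ern kernels with $\nu>1$ and under (S), removing the regularization in~\cite{RH} leads to conditioning on the germ of the trajectory. The limit problem has minimizers, and they satisfy a maximum principle in cases (A) and (B). When (A) fails, our proof covers neither half-integer $\nu$, which is the excluded case of Lemma~\ref{lem:hardy}, nor minimizers with stops, cusps or tangential contacts. We also do not rule out $\lambda_0=0$ beyond the two situations stated in Theorem~\ref{thm:pmp}.

\begin{thebibliography}{99}
\bibitem{BST} M. Buisson-Fenet, F. Solowjow, and S. Trimpe, ``Actively learning Gaussian process dynamics,'' in \emph{Proc. L4DC}, PMLR 120, 2020, pp. 5--15.
\bibitem{Cap} A. Capone, G. Noske, J. Umlauft, T. Beckers, A. Lederer, and S. Hirche, ``Localized active learning of Gaussian process state space models,'' in \emph{Proc. L4DC}, PMLR 120, 2020, pp. 490--499.
\bibitem{RH} K. Reichel and S. Hirche, ``Active learning of flows from curve observations using Gaussian processes,'' arXiv:2611.27400, 2026.
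\bibitem{Raf} E. Rafaj{\l}owicz, ``Optimum choice of moving sensor trajectories for distributed-parameter system identification,'' \emph{Int. J. Control}, vol. 43, pp. 1441--1451, 1986.
\bibitem{Kha} A. Y. Khapalov, ``Optimal measurement trajectories for distributed parameter systems,'' \emph{Systems Control Lett.}, vol. 18, pp. 467--477, 1992.
\bibitem{Uci} D. Uci\'nski, \emph{Optimal Measurement Methods for Distributed Parameter System Identification}. CRC Press, 2005.
\bibitem{Are} N. Aretz, T. Lynn, K. Willcox, and S. Leyffer, ``Optimal experimental design of a moving sensor for linear Bayesian inverse problems,'' arXiv:2509.15961, 2025.
\bibitem{Neu} J. N. Neuberger, A. Alexanderian, B. van Bloemen Waanders, and A. Attia, ``Path-OED for infinite-dimensional Bayesian linear inverse problems governed by PDEs,'' arXiv:2601.15168, 2026.
\bibitem{PR} L. D. Pitt and R. S. Robeva, ``On the sharp Markov property for Gaussian random fields and spectral synthesis in spaces of Bessel potentials,'' \emph{Ann. Probab.}, vol. 31, pp. 1338--1376, 2003.
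\bibitem{AH} D. R. Adams and L. I. Hedberg, \emph{Function Spaces and Potential Theory}. Springer, 1996.
\bibitem{CFS} J. Casado-D\'iaz, E. Fern\'andez-Cara, and J. Simon, ``Why viscous fluids adhere to rugose walls: a mathematical explanation,'' \emph{J. Differential Equations}, vol. 189, pp. 526--537, 2003.
\bibitem{Sve} V. \v{S}ver\'ak, ``On optimal shape design,'' \emph{J. Math. Pures Appl.}, vol. 72, pp. 537--551, 1993.
\bibitem{BS} G. Buttazzo and F. Santambrogio, ``Asymptotical compliance optimization for connected networks,'' \emph{Netw. Heterog. Media}, vol. 2, pp. 761--777, 2007.
\bibitem{HP} A. Henrot and M. Pierre, \emph{Shape Variation and Optimization}. European Mathematical Society, 2018.
\bibitem{Yar} D. Yarotsky, ``Examples of inconsistency in optimization by expected improvement,'' \emph{J. Global Optim.}, vol. 56, pp. 1773--1790, 2013.
\bibitem{War} J. Warga, \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
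\bibitem{NWW} F. J. Narcowich, J. D. Ward, and H. Wendland, ``Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting,'' \emph{Math. Comp.}, vol. 74, pp. 743--763, 2005.
\bibitem{DS} T. Dupont and R. Scott, ``Polynomial approximation of functions in Sobolev spaces,'' \emph{Math. Comp.}, vol. 34, pp. 441--463, 1980.
\bibitem{DV} B. Dyda and A. V. V\"ah\"akangas, ``A framework for fractional Hardy inequalities,'' \emph{Ann. Acad. Sci. Fenn. Math.}, vol. 39, pp. 675--689, 2014.
\bibitem{Ste} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.
\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 39, pp. 42--47, 1953.
\end{thebibliography}

\appendix
We write $K^\delta$ for the closed $\delta$-neighborhood of $K$. Four elementary tools are used repeatedly.

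\emph{Weak limits.} Suppose that every weak cluster point of every bounded sequence $h_i\in\cN^i$ lies in $\cN$. Then
\begin{equation}\label{eq:weak}
\limsup_i\int v(\cN^i;y)\,d\rho\le\int v(\cN;y)\,d\rho .
\end{equation}
Indeed, the maximizers in~\eqref{eq:v} have norm at most $\|k(\cdot,y)\|$, the maximized functional is weakly upper semicontinuous, and Fatou's lemma applies. The same argument gives $J_\alpha(x)\downarrow J_0(x)$ as $\alpha\downarrow0$, since weak cluster points of $e_y^\alpha$ vanish on $\Gamma$.

\emph{Envelope rule.} Let a linear functional $b$ and a coercive quadratic form $B$ on a Hilbert space depend on a parameter, differentiably in norm at one parameter value. Then $\max_h(2b(h)-B(h))=\langle b,B^{-1}b\rangle$ has derivative $2b'(e)-B'(e)$ there, where $e$ is the maximizer.

\emph{Variations.} Let $\chi_t$ be a measurable family of nonnegative measures on $\cU$ with bounded mass. For small $\theta\ge0$, the family $\pi+\theta(\chi-\chi(\cU)\pi)$ is a relaxed control. Its differential equation also makes sense for negative $\theta$. The solution is a $C^1$ function of $\theta$ with values in $W^{1,\infty}$, and its derivative $w$ at $0$ satisfies $w(0)=0$ and
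\begin{equation}\label{eq:var}
\dot w-Aw=\int\big(F(t,x,\omega)-\dot x\big)d\chi_t(\omega).
\end{equation}
The same holds jointly for finitely many families. The functions $w$ form a convex cone $\mathcal C$. If $q\in L^1$ satisfies $\int q\cdot(\dot w-Aw)\,dt\le0$ on $\mathcal C$, then~\eqref{eq:max} holds. To see this, take $\chi_t=1_E(t)[\omega]$ with $E$ measurable and $\omega$ in a countable dense subset of $\cU$.

\emph{Staircases.} Fix a degree $m$ and $\eta>0$. Consider tuples of $L=\binom{n+m}{n}$ points on which no nonzero polynomial of degree at most $m$ vanishes. They form an open, dense, affinely invariant set. Hence there is such a tuple $z_1,\dots,z_L\in(0,\eta)^n$ that increases in every coordinate. Join $0,z_1,\dots,z_L$ by an increasing polygon with axis-parallel edges.

Let $(t_0,z_0)$ be spanning, and let the matrix $S$ with columns $F(t_0,z_0,\omega_a)$, $a=1,\dots,n$, be invertible. For each edge of length $\ell$ in direction $a$, apply $\omega_a$ for time $\eps\ell$. This \emph{staircase} uses each $\omega_a$ for time at most $\eta\eps$. If it starts at $(t',z')=(t_0,z_0)+O(\eps)$, the trajectory visits nodes $z'+\eps Sz_l+O(\eps^2)$. After rescaling by $1/\eps$ about $z_0$, the nodes stay in a compact set of tuples of the above kind. Thus, for fixed $R$, small $\eps$ and $\deg P\le m$,
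\begin{equation}\label{eq:nodes}
\sup_{B(z_0,R\eps)}|P|\le C\max_{\text{nodes}}|P|.
\end{equation}
The constant is uniform as long as $S^{-1}$ stays bounded.

\begin{IEEEproof}[Proof (Thm.~\ref{thm:alpha})]
Since $k\in C^2$, the map $z\mapsto k(\cdot,z)$ is $C^1$ into $\cH$. So the form $h\mapsto\int h(x(t))^2dt$ is differentiable in norm with respect to $x$, with derivative $\int\nabla(h^2)(x)\cdot w\,dt$. The envelope rule gives~\eqref{eq:grad}. By continuity and density, an ordinary minimizer is also a relaxed one. For $w\in\mathcal C$, integration by parts in~\eqref{eq:adja} gives
\[
\int_0^Tq\cdot(\dot w-Aw)\,dt=-DJ_\alpha(x)w\le0 .
\]
This proves~\eqref{eq:max}.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Prop.~\ref{prop:rbf})]
The map $u\mapsto x$ is continuous from the complete metric space $L^1([0,T];\cU)$ to $C([0,T];\R^n)$. Hence $\mathcal O$ is open, and $J_0=\inf_\alpha J_\alpha$ is upper semicontinuous. By Baire's theorem, it suffices to show that each set $\{J_0<1/i\}$ is dense in $\mathcal O$.

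Let $u\in\mathcal O$ pass through a spanning point $(t_0,z_0)$, where we may take $t_0<T$. Overwrite $u$ by a staircase of degree $m$ that starts at $t_0$. The new controls $u_\eps$ tend to $u$. Let $h_\eps$ be bounded in $\cH$ and vanish on their traces. Functions in the RBF space are real analytic, and bounded sets are bounded in $C^{m+1}$. So the Taylor polynomial of degree $m$ of $h_\eps$ at $z_0$ is $O(\eps^{m+1})$ at the nodes. By~\eqref{eq:nodes}, $\partial^\beta h_\eps(z_0)=O(\eps)$ for $|\beta|\le m$.

Thus~\eqref{eq:weak} applies with $\cN$ the space of functions whose derivatives up to order $m$ vanish at $z_0$. As $m\to\infty$, these spaces decrease to $\{0\}$, so the right side of~\eqref{eq:weak} tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Thm.~\ref{thm:relax})]
By the definition of $\cN_*$,
\begin{equation}\label{eq:sup}
J_*(\Gamma)=\sup_{\delta>0}J_0(\Gamma^\delta).
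\end{equation}
If $x_i\to x$ uniformly, then $\cN_0(\Gamma^\delta)\subset\cN_*(\Gamma_i)$ for large $i$. So $J_*$ is lower semicontinuous and attains its minimum.

For (i), let $\pi$ generate $x$, and let $(\omega^l)_{l\ge1}$ be dense in $\cU$. Let $\tilde x_i$ be the trajectory of
\[
\pi^i=(1-i^{-1})\pi+i^{-1}\textstyle\sum_l2^{-l}[\omega^l].
\]
Then $\delta_i:=\|\tilde x_i-x\|_\infty+1/i\to0$. By (S), there is a compact set $E_i$ of times at which $(t,\tilde x_i(t))$ is spanning, such that
\begin{equation}\label{eq:Ei}
\int_{[0,T]\setminus E_i}|\dot{\tilde x}_i|\,dt\le\delta_i/2 .
\end{equation}
Put $K_i=\tilde x_i(E_i)$.

\emph{Step 1: For fixed $i$, there are ordinary trajectories $x_\eps\to\tilde x_i$ with $\limsup J_0(x_\eps)\le J_*(K_i)$.}
By compactness, there is $l_0$ such that, at each time in $E_i$, some $n$ of the controls $\omega^1,\dots,\omega^{l_0}$ give a matrix $S$ with uniformly bounded inverse. Take $\eta=2^{-l_0}/i$ and $m\ge\max_js_j$.

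Divide $[0,T]$ into cells $I$ of length $\eps$. Begin each cell that meets $E_i$ with the staircase for one of its times in $E_i$. The occupation measure of this staircase is dominated by $\int_I\pi_t^i\,dt$. Every finite nonnegative measure on $\cU$ is an image of Lebesgue measure on an interval. We can therefore complete the control so that its occupation measure on every cell equals $\int_I\pi^i_t\,dt$. Freezing $(t,\tilde x_i(t))$ on a cell causes an error $O(\eps^2)$ in the integral of $F$. Gronwall's lemma then gives $\|x_\eps-\tilde x_i\|_\infty\le C\eps$.

Next we bound a function by its zeros, as in~\cite{NWW}. For a fixed $R\ge3$, each ball $B=B(z,R\eps)$ with $z\in K_i$ contains the nodes of a staircase. Let $|h|_{H^s(B)}$ be the top-order Sobolev seminorm. The Bramble--Hilbert lemma for real orders~\cite{DS} and the Sobolev embedding give a polynomial $P$ of degree less than $s$ with
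\[
\sup_B|h-P|\le C\eps^{s-n/2}|h|_{H^s(B)}.
\]
If $h$ vanishes on the trace of $x_\eps$, then~\eqref{eq:nodes} yields $\|h\|_{L^2(B)}\le C\eps^s|h|_{H^s(B)}$. Let $z$ run through a maximal $\eps$-separated subset of $K_i$. The balls cover $K_i^{2\eps}$ with bounded overlap, so
\[
\|h\|_{L^2(K_i^{2\eps})}\le C\eps^s\|h\|.
\]
Let $\phi_\eps$ be a standard mollifier supported in $B(0,\eps)$, and put
\[
\tilde h=\phi_\eps*h-\phi_\eps*(h1_{K_i^{2\eps}}).
\]
This function vanishes near $K_i$. Since $\|\phi_\eps*g\|_{H^s}\le C\eps^{-s}\|g\|_{L^2}$, we have $\|\tilde h\|\le C\|h\|$. Also $\|\tilde h-h\|_{L^2}\le C\eps\|h\|$. Hence every weak cluster point of a bounded family of such $h$, as $\eps\to0$, lies in $\cN_*(K_i)$. Now apply~\eqref{eq:weak}.

\emph{Step 2: $\limsup J_*(K_i)\le J_*(\Gamma)$.}
Let $h_i\in\cN_*(K_i)$ converge weakly to $h$ along a subsequence. We must show $h\in\cN_*(\Gamma)$.

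We use Netrusov's theorem~\cite[Thm.~10.1.1]{AH}. It states that $h\in H^s(\R^n)$ lies in the closure of $C_c^\infty(\R^n\setminus\Gamma)$ if and only if, for each $|\beta|<s$, the quasicontinuous representative of $\partial^\beta h$ vanishes on $\Gamma$ outside a set of zero $(s-|\beta|,2)$-capacity. Put $r=s-|\beta|$. Every Borel set of positive $(r,2)$-capacity carries a nonzero nonnegative measure in $H^{-r}$~\cite[Ch.~2]{AH}. It therefore suffices to prove $\langle\partial^\beta h,\gamma\rangle=0$ for each nonnegative measure $\gamma\in H^{-r}$ on $\Gamma$. If $2r\le n-1$, a set of finite length has zero $(r,2)$-capacity~\cite[Thm.~5.1.9]{AH}. So we may assume $2r>n-1$.

We have $\|\gamma\|_{H^{-r}}^2=\iint\mathcal G(|z-z'|)\,d\gamma\,d\gamma$, where $\mathcal G$ is the Bessel kernel of order $2r$. It is positive, decreasing, and continuous with values in $(0,\infty]$. Near zero, $\mathcal G(a)$ is comparable to $a^{2r-n}$, $\log(1/a)$ or $1$, according as $2r<n$, $2r=n$ or $2r>n$. Since $n-2r<1$, we have for bounded $a>0$
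\begin{equation}\label{eq:G}
\mathcal G(a/2)\le C\mathcal G(a),\qquad \frac1a\int_0^a\mathcal G\le C\mathcal G(a).
\end{equation}

Let $i$ be so large that $\delta=\delta_i<\operatorname{diam}\Gamma/8$, and fix a finite $\delta$-net in $\Gamma$. For a net point $z$, the function $|\tilde x_i(t)-z|$ takes all values in $[\delta,2\delta]$. By~\eqref{eq:Ei}, those taken on $E_i$ form a set of measure at least $\delta/2$. Map each of them to $\tilde x_i(t)$, where $t\in E_i$ is the first time at which it is taken. Let $\gamma_z$ be the image of normalized Lebesgue measure under this map. For general $z\in\Gamma$, use the measure of the first nearest net point.

The probability measure $\gamma_z$ is supported in $K_i$, within distance $3\delta$ of $z$. It gives mass at most $4a/\delta$ to any ball of radius $a$. By~\eqref{eq:G}, its $\mathcal G$-potential is everywhere at most $C\mathcal G(\delta)$. Consequently,
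\[
\iint\mathcal G(|\zeta-\zeta'|)\,d\gamma_z(\zeta)\,d\gamma_{z'}(\zeta')\le C\mathcal G(|z-z'|).
\]
For $|z-z'|\le12\delta$ this follows from the potential bound, and otherwise from $|\zeta-\zeta'|\ge|z-z'|/2$. As $i\to\infty$, the left side tends to $\mathcal G(|z-z'|)$.

Put $\gamma^i=\int\gamma_z\,d\gamma(z)$. Dominated convergence gives $\|\gamma^i\|_{H^{-r}}\to\|\gamma\|_{H^{-r}}$. Since also $\gamma^i\to\gamma$ as distributions, the convergence is strong in $H^{-r}$. Each $\gamma^i$ is supported in $K_i$, so
\[
\langle\partial^\beta h,\gamma\rangle=\lim_i\langle\partial^\beta h_i,\gamma^i\rangle=0 .
\]
Step 2 now follows from~\eqref{eq:weak}.

\emph{Step 3: Conclusion.}
A diagonal sequence, the bound $J_0\ge J_*$ and lower semicontinuity give (i). All traces contain $x_0$, so the minimum of $J_*$ is attained at some nonconstant trajectory. Together with (i) and $J_\alpha\downarrow J_0$, this gives (ii). Statement (iii) follows from $J_*\le J_{\alpha_i}$ and lower semicontinuity. For a solution of~\eqref{eq:P}, (ii) implies
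\[
0=J_0(x)-J_*(x)=\sum_j\int\|e_y^0-e_y^*\|^2d\rho(y).
\]
The integrand is continuous in $y$, and $\cH$ embeds in $C^1$. This proves (iv).
\end{IEEEproof}

The remaining proofs need a Hardy inequality. Inequalities of this type are well known, see e.g.~\cite{DV}. We prove the version of arbitrary order that we use.

\begin{lemma}\label{lem:hardy}
Let $x$ be regular and $d=\min\{1,\dist(\cdot,\Gamma)\}$. If $r>0$ and $r-\frac{n-1}2\notin\mathbb N_0$, then $\|d^{-r}g\|_{L^2}\le C\|g\|_{H^r}$ for all $g\in C_c^\infty(\R^n\setminus\Gamma)$.
\end{lemma}
\begin{IEEEproof}
Let $m=\lfloor r\rfloor$, $\delta_l=2^{-l}$ and $B_l=B(x(t),\delta_l)$ for $l\ge0$. Let $P_{l,t}$ be the $L^2(B_l)$ projection of $g$ onto the polynomials of degree at most $m$. Put
\[
a_l(t)=\delta_l^{-n/2}\|g-P_{l,t}\|_{L^2(B_l)}
\]
and $c_{\beta,l}(t)=\partial^\beta P_{l,t}(x(t))$. We write $\|\cdot\|_2$ for the norm of $L^2(0,T)$.

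By regularity, each point lies in $B_l$ for a set of times of measure at most $C\delta_l$. Split $g$ at frequency $1/\delta_l$, and apply the Poincar\'e inequality of order $m+1$ to the low-frequency part. This gives
\[
\delta_l^{n-1}\|a_l\|_2^2\le C\int\min\{1,\delta_l|\xi|\}^{2m+2}|\hat g|^2d\xi .
\]
Since $0<r<m+1$, summation yields
\begin{equation}\label{eq:osc}
\sum_l\delta_l^{n-1-2r}\|a_l\|_2^2\le C\|g\|_{H^r}^2 .
\end{equation}

The projection property and the equivalence of norms on polynomials give $|c_{\beta,l+1}-c_{\beta,l}|\le C\delta_l^{-|\beta|}a_l$. Moreover, $\|c_{\beta,0}\|_2\le C\|g\|_{L^2}$, and $c_{\beta,l}=0$ for large $l$. By hypothesis, $\theta=\frac{n-1}2-r+|\beta|$ is nonzero. Telescope from $l=0$ if $\theta>0$, and from $l=\infty$ if $\theta<0$. In both cases,
\[
\delta_l^\theta\|c_{\beta,l}\|_2\le C2^{-|\theta|l}\|g\|_{L^2}
+C\sum_{l'}2^{-|\theta||l-l'|}\delta_{l'}^{\frac{n-1}2-r}\|a_{l'}\|_2 .
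\]
By Young's inequality and~\eqref{eq:osc}, the left side has $\ell^2$ norm at most $C\|g\|_{H^r}$.

Finally, $x$ is Lipschitz, so a point with $d\le\delta_l/2$ lies in $B_l$ for a set of times of measure at least $c\delta_l$. Therefore
\[
\int_{d\le\delta_l/2}g^2\le C\delta_l^{n-1}\Big(\|a_l\|_2^2+\sum_{|\beta|\le m}\delta_l^{2|\beta|}\|c_{\beta,l}\|_2^2\Big).
\]
Multiply by $\delta_l^{-2r}$ and sum over $l$. The region $d>1/2$ contributes at most $C\|g\|_{L^2}^2$.
\end{IEEEproof}

The next lemma treats two settings at once:
\begin{itemize}
\item[(a)] $\Omega=\R^n$ and $d\equiv1$;
\item[(b)] $\Omega=\R^n\setminus\Gamma$ and $d=\min\{1,\dist(\cdot,\Gamma)\}$, where $x$ is regular and $\nu\notin\mathbb N+\frac12$.
\end{itemize}
Write $s=m+\sigma$ with $m\in\mathbb N$ and $0\le\sigma<1$. Let $X^r$ be the closure of $C_c^\infty(\Omega)$ in $H^r$. For a Lipschitz field $V$ on $\R^n$ that is smooth in $\Omega$, put $\Phi=I+V$ and
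\[
\|V\|=\sup|V|+\sum_{i=1}^{m+1}\sup_\Omega d^{\,i-1}|D^iV|.
\]
Since $\Gamma$ is a Lebesgue null set, this norm bounds the Lipschitz constant. So $\Phi$ is bi-Lipschitz for small $\|V\|$, and $\Phi^{-1}y=y-V(y)+O(\|V\|^2)$. For $\nu>1$, gradients of functions in the unit ball of $\cH$ are uniformly H\"older. Hence, uniformly in $y$,
\begin{equation}\label{eq:eval}
g(\Phi^{-1}y)=g(y)-V(y)\cdot\nabla g(y)+o(\|V\|)\|g\|.
\end{equation}

\begin{lemma}\label{lem:def}
Let $k$ be Mat\'ern with $\nu>1$. In both settings and for small $\|V\|$, the map $g\mapsto g\circ\Phi^{-1}$ is an isomorphism of $X^s$ onto the closure of $C_c^\infty(\Phi\Omega)$ in $H^s$. Moreover,
\begin{equation}\label{eq:Q}
\|g\circ\Phi^{-1}\|^2=\|g\|^2+Q'_V(g)+o(\|V\|)\|g\|^2,
\end{equation}
where the quadratic form $Q'_V$ is linear in $V$ and $|Q'_V(g)|\le C\|V\|\|g\|^2$. If $\|V_i\|$ is bounded and $V_i\to0$ uniformly and in $C^\infty_{\rm loc}(\Omega)$, then $Q'_{V_i}(g)\to0$ for all $g\in X^s$.
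\end{lemma}
\begin{IEEEproof}
The inequality $\|d^{-r}g\|_{L^2}\le C\|g\|_{H^r}$ holds on $X^r$ for all $r\in\sigma+\mathbb N_0$. This is trivial in (a) and for $r=0$. In (b) it follows from Lemma~\ref{lem:hardy}, because $r-\frac{n-1}2\equiv\nu+\frac12$ modulo $1$.

\emph{Step 1: Multipliers.} For $a\in C^\infty(\Omega)$, put $\|a\|_{\mathcal M}=\sum_{i\le m}\sup d^{\,i}|D^ia|$. We claim that, for $g\in C_c^\infty(\Omega)$ and $r=\sigma,\sigma+1,\dots,s-1$,
\begin{equation}\label{eq:mult}
\|ag\|_{H^r}\le C\|a\|_{\mathcal M}\|g\|_{H^r}.
\end{equation}
Let $\|a\|_{\mathcal M}=1$. By the Leibniz rule, it suffices to show $\|b\varphi\|_{H^\sigma}\le C\|\varphi\|_{H^{\sigma+i}}$, where $b$ is a derivative of $a$ of order $i\le m-1$ and $\varphi\in C_c^\infty(\Omega)$. The $L^2$ part is Hardy's inequality. So let $\sigma>0$, and let $|\cdot|_\sigma$ be the Gagliardo seminorm.

For $i=0$, we have $|a(z)-a(z')|\le C\min\{1,|z-z'|/d(z)\}$. This gives $|a\varphi|_\sigma\le C|\varphi|_\sigma+C\|d^{-\sigma}\varphi\|_{L^2}$.

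For $i\ge1$, we use
\[
|h|_\sigma\le C\|d^{-\sigma}h\|_{L^2}+C\|d^{1-\sigma}\nabla h\|_{L^2}.
\]
To obtain it, integrate $\nabla h$ along segments for the pairs with $|z-z'|<d(z)/2$. The remaining pairs satisfy $d(z),d(z')\le3|z-z'|$ and give the first term. For $h=b\varphi$, the right side is at most $C\|d^{-\sigma-i}\varphi\|_{L^2}+C\|d^{1-\sigma-i}\nabla\varphi\|_{L^2}$. In both cases Hardy's inequality completes the proof of~\eqref{eq:mult}.

\emph{Step 2: Transported derivatives.} Let $\partial_1^V,\dots,\partial_n^V$ be the components of $(I+DV)^{-\top}\nabla$. By the chain rule,
\[
\big(\partial^\beta(g\circ\Phi^{-1})\big)\circ\Phi=(\partial^V)^\beta g .
\]
The norm $\|\cdot\|_{\mathcal M}$ is submultiplicative up to a constant. The Neumann series therefore gives $(I+DV)^{-1}=I-DV+O(\|V\|^2)$ in this norm. By~\eqref{eq:mult}, each $\partial_i^V:X^{r+1}\to X^r$ is differentiable at $V=0$ in operator norm. So is the composition $(\partial^V)^\beta:X^s\to H^\sigma$ for $|\beta|\le m$.

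\emph{Step 3: The norm.} Expanding $(\kappa^2+|\xi|^2)^m$, we write the integral term of~\eqref{eq:norm} as $\sum_{|\beta|\le m}c_\beta\mathcal E(\partial^\beta h)$. Here $c_\beta>0$, and $\mathcal E$ is the form with symbol $(\kappa^2+|\xi|^2)^\sigma$. By subordination,
\[
\mathcal E(\varphi)=\kappa^{2\sigma}\!\int\varphi^2+\iint(\varphi(z)-\varphi(z'))^2W(z-z')\,dz\,dz',
\]
with $W=0$ for $\sigma=0$ and otherwise
\[
W(z)=c_{n,\sigma}\int_0^\infty e^{-\kappa^2t-|z|^2/(4t)}\,t^{-1-\sigma-n/2}dt .
\]
In particular, $|D^iW(z)|\le C|z|^{-n-2\sigma-i}$ for $i\le2$.

Substitute $\Phi$ in the integrals defining $\mathcal E(\varphi\circ\Phi^{-1})$. This introduces Jacobians $1+\operatorname{div}V+O(\|V\|^2)$ and the kernel
\begin{multline*}
W(\Phi z-\Phi z')=W(z-z')\\
+\nabla W(z-z')\cdot(V(z)-V(z'))\\
+O\big(\|V\|^2|z-z'|^{-n-2\sigma}\big).
\end{multline*}
Thus the form $\varphi\mapsto\mathcal E(\varphi\circ\Phi^{-1})$ on $H^\sigma$ is differentiable at $V=0$ in norm. Together with Step 2, and with~\eqref{eq:eval} for the sum over $Z$, this proves~\eqref{eq:Q} on $C_c^\infty(\Omega)$. The map $g\mapsto g\circ\Phi^{-1}$ is therefore bounded above and below. It maps $C_c^\infty(\Omega)$ onto $C_c^\infty(\Phi\Omega)$, so the first two claims follow by density.

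For the last claim, we may again take $g\in C_c^\infty(\Omega)$. The linear term of $(\partial^{V_i})^\beta g$ then tends to zero in $C^1$, with fixed compact support. The linear terms in Step 3 tend to zero by dominated convergence, and those from $Z$ by uniform convergence.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Thm.~\ref{thm:der})]
In both settings of Lemma~\ref{lem:def}, composition with $\Phi^{-1}$ maps $\cN_*(\Gamma)$ onto $\cN_*(\Phi\Gamma)$. Hence
\[
v(\cN_*(\Phi\Gamma);y)=\max_{g\in\cN_*(\Gamma)}\big(2g(\Phi^{-1}y)-\|g\circ\Phi^{-1}\|^2\big).
\]
By~\eqref{eq:eval}, \eqref{eq:Q} and the envelope rule,
\begin{equation}\label{eq:shape}
J_*(\Phi\Gamma)=J_*(\Gamma)-\Lambda(V)+o(\|V\|).
\end{equation}
Here $\|V\|$ is taken for the largest $s_j$, and~\eqref{eq:Lam} defines $\Lambda$ in setting (b) as well. Setting (a) gives (i).

For (ii), make the same substitution in~\eqref{eq:va} for the curve $\Phi\circ x_i$. The penalty becomes independent of $V$. Comparing the resulting derivative with~\eqref{eq:grad}, we find that the $i$-th term in (ii) equals~\eqref{eq:Lam} with $e^*_y$ replaced by the maximizer $e_y^{\alpha_i}$ for $x_i$. It remains to show that these maximizers converge to $e^*_y$ in $L^2(\rho;\cH)$.

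Let $g_y$ be the maximizer in~\eqref{eq:v} for $\cN_0(\Gamma^\delta)$. For large $i$ it vanishes along $x_i$. Strong concavity of~\eqref{eq:va} gives
\[
\sum_j\int\|e_y^{\alpha_i}-g_y\|^2d\rho\le J_{\alpha_i}(x_i)-J_0(\Gamma^\delta).
\]
Likewise, $\sum_j\int\|e_y^*-g_y\|^2d\rho=J_*(x)-J_0(\Gamma^\delta)$. Let $i\to\infty$ and then $\delta\to0$, using~\eqref{eq:sup}.

For (iii), let $\mathcal W$ be the space of Lipschitz $w$ with $w(0)=0$. For each point visited at times $t_1<\dots<t_l$ with $l\ge2$, record the differences $w(t_a)-w(t_1)$, $a\ge2$. This defines a linear surjection $\Delta:\mathcal W\to\R^N$. Choose a linear right inverse $\Delta^+$ and put $\Pi=I-\Delta^+\Delta$.

By regularity, each $w\in\ker\Delta$ defines a Lipschitz function on $\Gamma$. Let $\mathsf Ew$ be its Whitney extension~\cite[Ch.~VI, \S2]{Ste}, multiplied by a fixed cutoff equal to $1$ near $\Gamma$. The operator $\mathsf E$ is linear, $(\mathsf Ew)\circ x=w$, and in setting (b)
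\[
\|\mathsf Ew\|\le C\|\dot w\|_\infty,\quad |D^i\mathsf Ew|\le C_i\|w\|_\infty d^{-i}\quad(i\ge0).
\]
Define $\mathcal L(w)=\Lambda(\mathsf E\Pi w)$ on $\mathcal W$. For $w\in\ker\Delta$, the trace of $x+w$ is $(I+\mathsf Ew)\Gamma$. So~\eqref{eq:shape} gives the expansion in (iii) with $\mathcal L(w)$ in place of the integral.

The functional $\mathcal L$ is bounded. By the last claim of Lemma~\ref{lem:def}, $\mathcal L(w_i)\to0$ whenever $w_i\to0$ uniformly with bounded derivatives. For $c\in\R^n$, the additive set function $E\mapsto\mathcal L(c\int_0^{\,\cdot}1_E)$ therefore tends to zero as $|E|\to0$. Hence it is countably additive and absolutely continuous. The Radon--Nikodym theorem gives $p\in L^1$ with $\mathcal L(w)=\int p\cdot\dot w\,dt$ whenever $\dot w$ is simple. Simple functions are dense in $L^\infty$, so this holds on $\mathcal W$.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Thm.~\ref{thm:pmp}, case (A))]
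We deform the trace smoothly and restore admissibility by a change of time. Put $b(t)=\int F_t(t,x,\omega)\,d\pi_t(\omega)$. Consider triples $(V,c,\chi)$, where $V$ is a test field as in~\eqref{eq:adj}, $c\in L^\infty(0,T)$, and $\chi$ is as in~\eqref{eq:var}. They form a convex cone. The quantities
\begin{gather*}
w=V\circ x,\qquad\tau(t)=\int_0^t\big(\chi_{t'}(\cU)-c(t')\big)dt',\\
z=\dot w-Aw-b\tau+c\dot x-\int F(t,x,\omega)\,d\chi_t(\omega)
\end{gather*}
depend linearly on the triple.

\emph{Step 1: There is a constant $C_0$ such that every triple satisfies}
\begin{equation}\label{eq:alt}
\max\{-\Lambda(V),\ \tau(T)+C_0\|z\|_{L^1}\}\ge0 .
\end{equation}
For small $\eps>0$, put $\bar x=x+\eps w$ and $\eta_t=(1-\eps c)\pi_t+\eps\chi_t\ge0$. Define the defect
\[
R(t,\vartheta)=\dot{\bar x}(t)-\int F(\vartheta,\bar x(t),\omega)\,d\eta_t(\omega).
\]
It is Lipschitz in $\vartheta$ with constant $2\|F_t\|_\infty$. Taylor expansion gives $R(t,t+\eps\tau)=\eps z+o(\eps)$ in $L^\infty$. Let the new clock $\vartheta$ solve
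\[
\dot\vartheta=\eta_t(\cU)+\frac2\varrho|R(t,\vartheta)|,\qquad\vartheta(0)=0.
\]
Since $\eta_t(\cU)=1+\eps\dot\tau$, the clock is increasing and bi-Lipschitz. Gronwall's lemma gives
\[
|\vartheta(t)-t-\eps\tau(t)|\le C_0\eps\|z\|_{L^1}+o(\eps),
\]
with $C_0=(2/\varrho)\exp(4T\|F_t\|_\infty/\varrho)$.

For small $\eps$, the convex set $\mathcal F=\conv F(\vartheta(t),\bar x(t),\cU)$ contains the closed ball of radius $\varrho/2$ about $0$. Therefore
\[
\dot{\bar x}\in\eta_t(\cU)\mathcal F+\tfrac2\varrho|R|\,\mathcal F=\dot\vartheta\,\mathcal F .
\]
So $\bar x\circ\vartheta^{-1}$ is a relaxed trajectory on $[0,\vartheta(T)]$. If~\eqref{eq:alt} failed, then $\vartheta(T)<T$, and we could extend this trajectory to $[0,T]$. By Theorem~\ref{thm:der}(i), its objective would be at most $J_*(x)-\eps\Lambda(V)+o(\eps)<J_*(x)$. This is a contradiction.

\emph{Step 2: Multipliers.} The left side of~\eqref{eq:alt} is the maximum of
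\begin{equation}\label{eq:lag}
-\lambda_0\Lambda(V)+\lambda_1\tau(T)+\int_0^Tq\cdot z\,dt
\end{equation}
over $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1=1$ and $\|q\|_\infty\le C_0\lambda_1$. This set is convex and weak$^*$ compact. Expression~\eqref{eq:lag} is affine and weak$^*$ continuous in the multipliers, and linear in the triple. By the minimax theorem~\cite{Fan}, the maximum over multipliers commutes with the infimum over triples. Hence one choice of multipliers makes~\eqref{eq:lag} nonnegative for all triples.

The triples $(\pm V,0,0)$ give~\eqref{eq:adj}. Put $\lambda(t)=\lambda_1-\int_t^Tq\cdot b\,dt'$. For $V=0$, integration by parts turns~\eqref{eq:lag} into
\[
\int_0^T\Big(\int(\lambda-q\cdot F)\,d\chi_t+c\,(q\cdot\dot x-\lambda)\Big)dt\ge0 .
\]
Varying $c$ gives $q\cdot\dot x=\lambda$ a.e., and varying $\chi$ then gives~\eqref{eq:max}. By (A), it follows that $\varrho|q|\le\lambda$. Thus $|\dot\lambda|\le\|b\|_\infty\lambda/\varrho$, and $\lambda$ is either positive or identically zero.

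If $\lambda_0>0$, divide all multipliers by it. If $\lambda_0=0$, then $\lambda(T)=1$, so $\lambda>0$ and $q\ne0$. In this case, a field equal to $I-x_0$ near $\Gamma$ gives in~\eqref{eq:adj}
\[
0\ge\big(1-T\|F\|_\infty\|F_x\|_\infty/\varrho\big)\int_0^T\lambda\,dt .
\]
This is impossible if $T\|F\|_\infty\|F_x\|_\infty<\varrho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Thm.~\ref{thm:pmp}, case (B))]
We use $\mathcal W$, $\Delta$, $\mathsf E$ and $\mathcal L$ from the proof of Theorem~\ref{thm:der}(iii).

\emph{Step 1: The convex cone}
\[
\mathcal K=\{(\mathcal L(w)-a,\Delta w):w\in\mathcal C,\ a\ge0\}
\]
\emph{is not all of $\R^{1+N}$.}
Suppose that it is. Then there is $w_0\in\mathcal C$ with $\mathcal L(w_0)>0$ and $\Delta w_0=0$. There are also $w_1,\dots,w_{N+1}\in\mathcal C$ whose images under $\Delta$ span $\R^N$ and sum to zero. For small $\eta>0$, the function $\bar w=w_0+\eta\sum_{i\ge1}w_i$ satisfies $\mathcal L(\bar w)>0$ and $\Delta\bar w=0$.

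Let $x^\theta$, $\theta\in\R^{N+2}$, be the joint variation belonging to $w_0,\dots,w_{N+1}$. The $C^1$ map $\theta\mapsto\Delta(x^\theta-x)$ has a surjective derivative at $0$, whose kernel contains $\bar\theta=(1,\eta,\dots,\eta)$. By the implicit function theorem, it vanishes along a curve $\theta(\eps)=\eps\bar\theta+o(\eps)$. For small $\eps>0$, all entries of $\theta(\eps)$ are positive, so $x^{\theta(\eps)}$ is a relaxed trajectory. Theorem~\ref{thm:der}(iii) gives
\[
J_*(x^{\theta(\eps)})=J_*(x)-\eps\mathcal L(\bar w)+o(\eps)<J_*(x),
\]
which is a contradiction.

\emph{Step 2: Multipliers.} By Step 1, there is a nonzero $(\lambda_0,\zeta)\in\R^{1+N}$ that is nonpositive on $\mathcal K$. Then $\lambda_0\ge0$, and we scale so that $\lambda_0\in\{0,1\}$. There is $\bar p\in L^1$ with $\lambda_0\mathcal L(w)+\zeta\cdot\Delta w=\int\bar p\cdot\dot w\,dt$ on $\mathcal W$. Let $q\in L^1$ solve the Volterra equation
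\[
q(t)=\bar p(t)+\int_t^TA^\top q\,dt'.
\]
By Fubini's theorem, all $w\in\mathcal W$ satisfy
\[
\int_0^Tq\cdot(\dot w-Aw)\,dt=\lambda_0\mathcal L(w)+\zeta\cdot\Delta w .
\]
The right side is nonpositive on $\mathcal C$, which gives~\eqref{eq:max}. For $w=V\circ x$ we have $\Delta w=0$, and parts (i) and (iii) of Theorem~\ref{thm:der} give $\mathcal L(w)=\Lambda(V)$. This proves~\eqref{eq:adj}. If $\lambda_0$ and $q$ both vanished, the surjectivity of $\Delta$ would force $\zeta=0$, which is excluded.

\emph{Step 3: Injective trajectories.} Here $N=0$, so $\lambda_0=1$. The difference $\tilde q$ of two integrable solutions of~\eqref{eq:adj} satisfies $\int\tilde q\cdot(\dot w-Aw)\,dt=0$ for all $w=V\circ x$. Given any $w\in\mathcal W$, mollify $\mathsf Ew$ and correct its value at $x_0$ with a fixed cutoff. This gives test fields $V_i$ such that $V_i\circ x\to w$ uniformly with bounded derivatives. The derivatives then converge weak$^*$ in $L^\infty$, so the identity extends to $\mathcal W$. Since $\dot w-Aw$ ranges over all of $L^\infty$, we obtain $\tilde q=0$.
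\end{IEEEproof}

\end{document}
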